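# Dimension-free entropy contraction for product slice samplers with even log-concave factors of bounded rank

Claude

*Autonomous unpublished manuscript*

The product slice sampler attaches an auxiliary variable to each of the factors $f_1,\ldots,f_k$ of a density $\pi=f_0f_1\cdots f_k$ on $\mathbf R^d$, and samples exactly from the resulting slice. Suppose that all the factors are even and log-concave, and that each of $f_1,\ldots,f_k$ depends on at most $r$ linear functionals. We prove that every iteration multiplies the relative entropy by at most $1-1/(Cr^2)$, where $C$ is universal. In particular, $O(r^2\log(d+1))$ iterations suffice from the mode, however many auxiliary variables are used. The dependence on $d$ is optimal, and evenness cannot be dropped. The result follows from a concavity criterion for the measure of the slices, which we verify using the recently proved logarithmic Brunn–Minkowski inequality.

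## 1. Introduction.

This paper concerns slice samplers with many auxiliary variables. Such algorithms go back to Edwards and Sokal (1988), and were developed for statistical problems by Damien *et al.* (1999). Their attraction is that the level sets of a single factor are often easy to describe when those of the whole density are not. The danger, emphasised by Neal (2003), is that many simultaneous constraints may leave the chain very little room to move.

The case of one auxiliary variable is well understood. Roberts and Rosenthal (1999) showed that the chain is then stochastically monotone and is determined by a function $Q$ of one variable. They obtained a single convergence bound covering all one-dimensional log-concave densities. Natarovskii *et al.* (2021) derived spectral gaps from conditions on $Q$. Roberts and Rosenthal (2002) and Rudolf and Schär (2023) obtained dimension-free bounds for a polar version of the algorithm. All of these arguments reduce the sampler to a chain on the line.

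With several auxiliary variables that reduction is lost. Roberts and Rosenthal (1999) proved geometric ergodicity, without a rate, for certain factors which decrease together and for certain pairs of opposed factors on the line. They left open the question of how a collection of auxiliary variables acts in general. The uniform ergodicity bounds of Mira and Tierney (2002) typically deteriorate exponentially with the dimension. The entropy contraction of Ascolani *et al.* (2024) for Gibbs samplers requires a smooth, strongly log-concave joint density, whereas here the joint density jumps at the edge of every slice.

We show that, for symmetric log-concave factors, the cost of the auxiliary variables does not accumulate. Consider for instance any integrable density
$$\pi(x)=\prod_{i=1}^k g_i(\langle b_i,x\rangle),\qquad x\in\mathbf R^d,$$
where the $g_i$ are even and log-concave and the vectors $b_i$ are arbitrary. All the corresponding product slice samplers contract relative entropy at one universal rate. No smoothness, strong convexity or weak dependence is needed, and the rate involves neither $d$ nor $k$.

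Section 2 defines the algorithm. In Section 3 we introduce a concavity condition on the $k$-dimensional function $Q$, which extends condition (5.3) of Roberts and Rosenthal (1999). We verify it for even log-concave factors of bounded rank (Proposition 1). This is our only use of the logarithmic Brunn–Minkowski inequality, which was conjectured by Böröczky *et al.* (2012) and proved in a preprint of OpenAI (2026).

Sections 4 and 5 deal with the jumps in the joint density. We write each auxiliary variable as an infinite product and reveal its terms one at a time, so that the edges of the slice begin soft and double in sharpness at each stage. A transport argument shows that the losses at the successive stages are summable. Tracking entropy under progressive conditioning follows Chen and Eldan (2022), and the use of a partial triangular transport follows Ascolani *et al.* (2024).

Section 6 contains the main results: entropy contraction under the concavity condition (Theorem 6), and convergence bounds for even log-concave factors (Theorem 8). Section 7 gives lower bounds.

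## 2. Product slice samplers: definitions and preliminaries.

Let $\pi=f_0f_1\cdots f_k$, where the $f_i:\mathbf R^d\to[0,\infty)$ are measurable and $I=\int\pi\in(0,\infty)$. Let $\nu_\pi$ be the probability measure with density $\pi/I$. We suppose that $f_1,\ldots,f_k$ are bounded, and scale each to have supremum 1. Put
$$U_i=-\log f_i,\qquad U=U_1+\cdots+U_k,\qquad \mu(dx)=f_0(x)\mathbf 1\{\pi(x)>0\}\,dx .$$
For $t\in(0,\infty)^k$, define
$$K_i(t_i)=\{x;\ U_i(x)\le t_i\},\qquad L(t)=\bigcap_{i=1}^kK_i(t_i),\qquad Q(t)=\mu(L(t)).$$
Products, quotients and powers of vectors are taken coordinatewise, and $|t|=\sum t_i$. Note that $Q(t)\le e^{|t|}I<\infty$. Let $\mu_t$ be the normalised restriction of $\mu$ to $L(t)$.

Given $X_n$, the *product slice sampler* $P$ performs two steps:

(1) set $T_i=U_i(X_n)+\eta_i$, where $\eta_1,\ldots,\eta_k$ are independent $\mathbf{Exp}(1)$ variables;

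(2) draw $X_{n+1}$ from $\mu_T$.

The usual uniform auxiliary variables are $e^{-T_i}$. If $T$ has law $q$, step (2) produces the law $\nu_q=\int\mu_t\,q(dt)$. In stationarity, $T$ has density
$$p(t)=e^{-|t|}Q(t)/I .$$

We write $\mathrm{KL}(\cdot\,\|\,\cdot)$ for relative entropy, and $\|\nu-\nu'\|=\sup_B|\nu(B)-\nu'(B)|$. Suppose that $\widetilde{\mathbf P}$ and $\mathbf P$ are probability measures whose density ratio is bounded above and away from zero. We write $\mathrm{Ent}(\mathcal G)$ for the relative entropy of $\widetilde{\mathbf P}$ with respect to $\mathbf P$ on a $\sigma$-field $\mathcal G$. For $\mathcal G\subseteq\mathcal H$ and $\mathcal H$-measurable $\varphi$, the conditional Gibbs inequality states that
$$\mathbf E[e^\varphi\mid\mathcal G]\le1\quad\Longrightarrow\quad\widetilde{\mathbf E}\,\varphi\le \mathrm{Ent}(\mathcal H)-\mathrm{Ent}(\mathcal G).\tag{2.1}$$
We also use the theorem of Prékopa (1973) that marginals of log-concave functions are log-concave.

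## 3. A concavity condition on the slices.

For $r\ge1$, put
$$\widehat Q(\lambda,t)=\Big(\prod_{i=1}^k\lambda_i^r\Big)\,Q(t/\lambda),\qquad \lambda,t\in(0,\infty)^k .$$
We say that $Q$ is *concave of order $r$* if $\widehat Q$ is positive, log-concave, and non-decreasing in each of its $2k$ arguments.

When $k=1$, this says that $Q^{1/r}$ is concave. When $k=r=1$, it is condition (5.3) of Roberts and Rosenthal (1999), written on the logarithmic scale.

We record two consequences. First, monotonicity in $\lambda$ is equivalent to
$$Q(zt)\le Q(t)\prod_iz_i^r,\qquad z\in[1,\infty)^k .\tag{3.1}$$
Second, suppose that $\phi(w,\tau)$ has $2k$ positive concave components. Then $\widehat Q\circ\phi$ is log-concave, and so
$$w\mapsto\int_{(0,\infty)^k}\widehat Q(\phi(w,\tau))\,e^{-|\tau|}\,d\tau\quad\text{is log-concave.}\tag{3.2}$$
In our applications each component of $\phi$ is a positive multiple of a monomial whose exponents are non-negative and sum to at most 1.

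Say that $f_i$ has *rank at most $r$* if it depends on $x$ only through $r$ linear functionals. To treat such factors we need the following result.

**The logarithmic Brunn–Minkowski inequality.** *Let $\mu$ have an even log-concave density on $\mathbf R^d$. Let $B,B'$ be origin-symmetric convex bodies, with support functions $\sigma_B,\sigma_{B'}$, and put*
$$G=\big\{x;\ \langle x,e\rangle\le\sqrt{\sigma_B(e)\sigma_{B'}(e)}\ \text{ for all unit vectors }e\big\}.$$
*Then $\mu(G)^2\ge\mu(B)\mu(B')$.*

For Lebesgue measure this is the main theorem of OpenAI (2026), which is accompanied by a Lean formalisation. The passage to even log-concave densities is Theorem 3.1 of Saroglou (2016). Livshyts *et al.* (2017) used it, as a conjecture, to derive dimensional Brunn–Minkowski inequalities. The next proof develops that idea with a separate dilation for each factor.

**Proposition 1.** *Suppose that $f_0,\ldots,f_k$ are even and log-concave, and that $f_1,\ldots,f_k$ have rank at most $r$. Then $Q$ is concave of order $r$. If, in addition, each $U_i$ is a seminorm raised to a power at least 1, then $s\mapsto Q(e^s)$ is log-concave on $\mathbf R^k$.*

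**Proof.** The measure $\mu$ has an even log-concave density, which is positive near 0. Each $U_i$ is convex, is continuous near 0, and vanishes at 0. Hence $Q>0$.

Let $K$ and $K'$ be symmetric convex sets, with $K$ invariant under translation by a subspace of codimension at most $r$. We claim that
$$\mu(K'\cap aK)\le a^r\mu(K'\cap K),\qquad a\ge1 .\tag{3.3}$$
We may take $K'$ bounded. Project $\mu|_{K'}$ onto the orthogonal complement of the subspace. The resulting density is even and log-concave, so it is non-increasing along rays from 0. A change of scale in at most $r$ dimensions now gives (3.3). Since $K_i(as)\subseteq aK_i(s)$ by convexity, (3.1) follows. Thus $\widehat Q$ is non-decreasing and continuous.

It remains to prove midpoint log-concavity. Let $(\bar\lambda,\bar t)$ be the midpoint of $(\lambda,t)$ and $(\lambda',t')$. Take symmetric convex bodies $B\subseteq L(t/\lambda)$ and $B'\subseteq L(t'/\lambda')$, and put $a_i=\bar\lambda_i/\sqrt{\lambda_i\lambda_i'}\ge1$. For each $i$,
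$$\sqrt{\sigma_B\sigma_{B'}}\le a_i\,\frac{\lambda_i\sigma_B+\lambda_i'\sigma_{B'}}{\lambda_i+\lambda_i'} .$$
By the convexity of $U_i$, it follows that
$$G\subseteq a_i\,\frac{\lambda_iB+\lambda_i'B'}{\lambda_i+\lambda_i'}\subseteq a_iK_i(\bar t_i/\bar\lambda_i).$$
Applying (3.3) once for each $i$, we obtain
$$\sqrt{\mu(B)\mu(B')}\le\mu(G)\le\mu\Big(\bigcap_ia_iK_i(\bar t_i/\bar\lambda_i)\Big)\le Q(\bar t/\bar\lambda)\prod_ia_i^r .$$
Taking the supremum over $B$ and $B'$ gives $\widehat Q(\lambda,t)\widehat Q(\lambda',t')\le\widehat Q(\bar\lambda,\bar t)^2$.

For powers of seminorms, $K_i(s)$ is the closed set $K_i(1)$ dilated by a fixed power of $s$. Hence $B\subseteq L(t)$ and $B'\subseteq L(t')$ imply $G\subseteq L(\sqrt{tt'})$. This gives the last assertion. ∎

## 4. Revealing the auxiliary variables in stages.

Throughout this section, $Q$ is concave of order $r$.

Let $Z_i^{(l)}$, for $1\le i\le k$ and $l\ge1$, be independent with density $\rho_1(z)\propto e^{-z^2/4}$ on $(0,\infty)$. Define the vectors
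$$R^{(j)}=\prod_{l=1}^j\big(Z^{(l)}\big)^{2^{1-l}},\qquad T=\lim_{j\to\infty}R^{(j)},\qquad \tau^{(j)}=\big(T/R^{(j)}\big)^{2^j}.$$

**Lemma 2.** *(a) Each of $T$ and $\tau^{(j)}$ has independent $\mathbf{Exp}(1)$ coordinates, and $\tau^{(j)}$ is independent of $Z^{(1)},\ldots,Z^{(j)}$.*

*(b) The coordinates of $R^{(j)}$ have a positive, non-increasing, log-concave density $\rho_j$ on $(0,\infty)$.*

**Proof.** The product converges almost surely, because $\mathbf E|\log Z|<\infty$ for $Z\sim\rho_1$. The classical integral $\mathbf E\exp(-s^2/Z^2)=e^{-s}$ (cf. Andrews and Mallows, 1974) shows that $Z\sqrt\eta\sim\mathbf{Exp}(1)$ for an independent $\eta\sim\mathbf{Exp}(1)$. Iterating, $R_i^{(j)}\eta^{2^{-j}}\sim\mathbf{Exp}(1)$ for every $j$, and we let $j\to\infty$. Finally, $\tau^{(j)}$ is the same infinite product formed from $Z^{(j+1)},Z^{(j+2)},\ldots$. Part (b) is proved in the appendix. ∎

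Take the product of $\mu(dx)$ with the law of the array $Z$, restrict it to $\{x\in L(T)\}$, and normalise. Call the result $\mathbf P$. By Lemma 2, $(X,T)$ has the stationary law of the sampler under $\mathbf P$.

Let $q=gp$ be a probability density, with $g$ bounded above and away from zero, and set $d\widetilde{\mathbf P}=g(T)\,d\mathbf P$. Under both measures, the conditional law of $X$ given the array is $\mu_T$. Under $\widetilde{\mathbf P}$ we have $T\sim q$ and $X\sim\nu_q$.

Fix an integer $m\ge1$. For $j\ge m$, put
$$\mathcal F_j=\sigma(R^{(m)},\ldots,R^{(j)}),\qquad D_j=\mathrm{KL}(q\,\|\,p)-\mathrm{Ent}(\mathcal F_j).$$
Thus $D_j$ is the entropy not yet revealed at stage $j$. By bounded martingale convergence, $D_j\to0$.

Put $W_i^{(j)}=(U_i(X)/R_i^{(j)})^{2^j}$. Integrating out $\tau^{(j)}$ replaces the indicator of $L(T)$ by the soft weight $\exp(-\sum_iW_i^{(j)})$. We shall repeatedly use the corresponding identity, which follows from Fubini's theorem:
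$$\int\exp\Big(-\sum_i(U_i/R_i)^b\Big)\,d\mu=\int Q(R\tau^{1/b})\,e^{-|\tau|}\,d\tau,\qquad b>0 .\tag{4.1}$$

The next lemma shows that $D_j$ controls the conditional means of the $W_i^{(j)}$, summed over all the factors.

**Lemma 3.** *Let $a_i=\mathbf E[W_i^{(j)}\mid\mathcal F_j]$, $\tilde a_i=\widetilde{\mathbf E}[W_i^{(j)}\mid\mathcal F_j]$ and $\epsilon=r2^{-j}$. Then*
$$\widetilde{\mathbf E}\sum_i\big(\sqrt{a_i}-\sqrt{\tilde a_i}\big)^2\le D_j\tag{4.2}$$
*and*
$$\widetilde{\mathbf E}\sum_i\tilde a_i\mathbf 1\{\tilde a_i>3\epsilon\}\le4\epsilon D_j .\tag{4.3}$$

**Proof.** We omit the superscript $j$. By (4.1), for $s\in(0,\infty)^k$,
$$\int\exp\Big(-\sum_iW_i/s_i\Big)\,d\mu=\int Q\big(R(s\tau)^{2^{-j}}\big)\,e^{-|\tau|}\,d\tau .$$
This is log-concave in $s$ by (3.2), and its logarithmic gradient at $s=(1,\ldots,1)$ is $(a_i)$. Therefore
$$\mathbf E\Big[\exp\sum_i(1-1/s_i)W_i\,\Big|\,\mathcal F_j\Big]\le\exp\sum_ia_i(s_i-1).$$
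Take $s_i=\sqrt{\tilde a_i/a_i}$, with $s_i=1$ if both means vanish. Then (2.1) gives (4.2).

For (4.3), note from (3.1) that $\mu_t(U_i\le st_i)\ge s^r$ for $0<s\le1$. Hence
$$\int(U_i/t_i)^{2^j}\,d\mu_t\le\frac r{r+2^j}=\frac{\epsilon}{1+\epsilon}.$$
Since $W_i=\tau_i(U_i/T_i)^{2^j}$, it follows that
$$\widetilde{\mathbf E}[\tau_i\mid\mathcal F_j]\ge(1+\epsilon)\,\tilde a_i/\epsilon .$$
Under $\mathbf P$, the conditional density of $\tau$ given $\mathcal F_j$ is proportional to $Q(R\tau^{2^{-j}})e^{-|\tau|}$. Let $J=\{i;\ \tilde a_i>3\epsilon\}$. Substituting $\tau_i=2\tau_i'$ for $i\in J$ and using (3.1), we get
$$\mathbf E\Big[\exp\sum_{i\in J}\tau_i/2\,\Big|\,\mathcal F_j\Big]\le2^{(1+\epsilon)\#J}.$$
So (2.1) and the inequality $\log2<3/4$ give
$$D_j\ge(1+\epsilon)\,\widetilde{\mathbf E}\sum_{i\in J}\Big(\frac{\tilde a_i}{2\epsilon}-\log2\Big)\ge\widetilde{\mathbf E}\sum_{i\in J}\frac{\tilde a_i}{4\epsilon}.\qquad∎$$

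## 5. A transport inequality for one stage.

Each stage will have the following form. Let $\rho$ be a positive, non-increasing, log-concave density on $(0,\infty)$, and let $N\ge2$. For non-negative functions $c_i$ and $R\in(0,\infty)^k$, put
$$W_i=c_i(x)R_i^{-N},\qquad v(R)=\int e^{-\sum_iW_i}\,d\mu ,$$
and assume that $0<v<\infty$. In this section only, $\mathbf P$ denotes a probability law for $(X,R)$ proportional to
$$\prod_i\rho(R_i)e^{-W_i}\ \mu(dx)\,dR,$$
and $\widetilde{\mathbf P}$ is any law whose density with respect to $\mathbf P$ is bounded above and away from zero. Set
$$h_i=N\,\mathbf E[W_i\mid R]=R_i\,\partial_i\log v(R),\qquad \tilde h_i=N\,\widetilde{\mathbf E}[W_i\mid R],$$
and assume that $h_i\le H$ for a constant $H$. Our aim is to bound $\kappa$ in terms of $\Delta$, where
$$\kappa=\mathrm{Ent}(\sigma(R)),\qquad\Delta=\mathrm{Ent}(\sigma(X,R))-\mathrm{Ent}(\sigma(X)).$$

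Let $\psi(u)=-\log(1-u)-u=u^2\int_0^1s(1-su)^{-1}ds$, so that
$$\frac{u^2}4\le\psi(u)\le\frac{u^2}{2(1-|u|)},\qquad|u|<1 .\tag{5.1}$$

**Lemma 4.** *Let $\ell\ge4$ and $A\ge4\ell/N$. For $z\in(0,\infty)^k$, define*
$$\xi_i=\log\Big(1+\frac{z_i-1}\ell\Big),\qquad u_i=1-e^{-\xi_i},\qquad y_i=1-e^{-\ell\xi_i/A}.$$
*Then $\kappa\le NA\,\Delta+\widetilde{\mathbf E}\,\Psi(R)$, where*
$$\Psi(R)=\sup_z\Big\{\log\frac{v(Rz)}{v(R)}-\sum_i\Big(A\tilde h_iy_i+\frac\ell4\psi(u_i)\Big)\Big\}.$$

**Proof.** Note that $-1/3<u_i<1$, that $\psi(u_i)=\xi_i-u_i$, and that $y_i$ is bounded. Put $\omega=1/(NA)$ and $\theta=\ell\omega\le1/4$.

Let $\bar g(R)$ be the ratio of the densities of $R$ under $\widetilde{\mathbf P}$ and $\mathbf P$. Let $S$ be the Knothe–Rosenblatt map from the first of these laws to the second, obtained by matching successive conditional distribution functions. Thus $S_i$ depends only on $R_1,\ldots,R_i$ and increases in $R_i$. Almost everywhere,
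$$\log\bar g(R)=\log\frac{v(S)}{v(R)}+\sum_i\Big(\log\frac{\rho(S_i)}{\rho(R_i)}+\log\partial_iS_i\Big).\tag{5.2}$$

Take $z=S/R$, and move $R$ part of the way towards $S$ by setting
$$M_i=R_ie^{\theta\xi_i}=R_i^{1-\theta}\Big(R_i+\frac{S_i-R_i}\ell\Big)^\theta .$$
The map $M$ is also triangular, with $M_i$ increasing in $R_i$. Integrating over $R_k,\ldots,R_1$ in turn shows that $\int F(M)\prod_i\partial_iM_i\,dR\le\int F\,dR$ for every $F\ge0$. Replacing $R_i$ by $M_i$ multiplies $W_i$ by $1-y_i$. Consequently
$$\Lambda=\sum_i\Big(\log\frac{\rho(M_i)}{\rho(R_i)}+W_iy_i+\log\partial_iM_i\Big)$$
satisfies $\mathbf E[e^\Lambda\mid X]\le1$. By (2.1), $\widetilde{\mathbf E}\Lambda\le\Delta$.

We now bound $\Lambda$ from below. By the arithmetic-geometric mean inequality, $M_i\le(1-\omega)R_i+\omega S_i$. The hypotheses on $\rho$ therefore give
$$\log\frac{\rho(M_i)}{\rho(R_i)}\ge\omega\log\frac{\rho(S_i)}{\rho(R_i)} .$$
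Next, put $\alpha=(\theta-\omega)/(1-\omega)\le1/4$. Differentiation gives
$$\partial_iM_i=e^{\theta\xi_i}\big[(1-\omega)(1-\alpha u_i)+\omega e^{-\xi_i}\partial_iS_i\big].$$
By the concavity of the logarithm,
$$\log\partial_iM_i\ge\omega\log\partial_iS_i+(\theta-\omega)\big[\psi(u_i)-\psi(\alpha u_i)/\alpha\big].$$
From (5.1), $\psi(\alpha u_i)/\alpha\le u_i^2/6\le\frac23\psi(u_i)$. Also $\theta-\omega\ge3\theta/4$. So the last term in the display is at least $\theta\psi(u_i)/4$.

Combining these estimates with (5.2), we obtain
$$\Lambda/\omega\ \ge\ \log\bar g(R)-\Psi(R)+A\sum_i(NW_i-\tilde h_i)\,y_i .$$
Each $y_i$ is a bounded function of $R$, so the final sum has mean zero under $\widetilde{\mathbf P}$. We have $\Psi\ge0$, and may assume that $\widetilde{\mathbf E}\Psi<\infty$. Taking expectations completes the proof. ∎

Concavity of $v$ allows us to estimate $\Psi$ one coordinate at a time.

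**Proposition 5.** *(a) Let $\ell\ge\max(4,8H)$ and $\gamma\in[1,2]$, with $1-1/\gamma\le1/(12\ell)$. Suppose that*
$$V(\lambda,w)=\Big(\prod_i\lambda_i^H\Big)\,v(w^{1/\gamma}/\lambda)$$
*is log-concave on $(0,\infty)^{2k}$. Then*
$$\kappa\le2N\ell\,\Delta+34\,\ell\ \widetilde{\mathbf E}\sum_i\frac{(h_i-\tilde h_i)^2}{1+h_i+\tilde h_i}.$$

*(b) Suppose instead that $s\mapsto v(e^s)$ is log-concave, that $H\ge1$, and that $N\ge8H$. Then, with $A=5\log(32H)$,*
$$\kappa\le NA\,\Delta+6A\ \widetilde{\mathbf E}\sum_i\Big(\sqrt{h_i}-\sqrt{\tilde h_i}\Big)^2 .$$

**Proof.** (a) Apply Lemma 4 with $A=2\ell$. Then $u_i=2y_i-y_i^2$, $|y_i|\le1$, and $y_i^2\le u_i^2\le6y_i^2$. Put $\lambda_i=1-u_i$ and $\zeta_i=\lambda_iz_i=1+(\ell-1)u_i$.

Bound $\log V$ at $(\lambda,(R\zeta)^\gamma)$ by its tangent plane at $((1,\ldots,1),R^\gamma)$. This gives
$$\log\frac{v(Rz)}{v(R)}\le\sum_i\Big(H\xi_i-(H-h_i)u_i+h_i\frac{\zeta_i^\gamma-1}\gamma\Big).$$
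Since $\zeta^\gamma\le(2-\gamma)\zeta+(\gamma-1)\zeta^2$, we have
$$\frac{\zeta^\gamma-1}{\gamma}\le(\zeta-1)+(1-1/\gamma)(\zeta-1)^2 .$$
So the $i$th summand is at most $H\psi(u_i)+\ell h_i(u_i+u_i^2/12)$. Dropping the index and using (5.1), the contribution of one coordinate to $\Psi$ is at most
$$\ell\Big[h\Big(u+\frac{u^2}{12}\Big)-2\tilde hy-\frac{\psi(u)}8\Big]\le\ell\Big[2(h-\tilde h)y-\Big(h+\frac1{16}\Big)\frac{y^2}2\Big]\le\frac{2\ell\,(h-\tilde h)^2}{\max\big(|h-\tilde h|,\ h+\frac1{16}\big)} .$$
The last denominator is at least $(1+h+\tilde h)/17$, which proves (a).

(b) Apply Lemma 4 with $\ell=32H$ and $A=5\log\ell$. Note that $16\le A\le\ell$ and $|y_i|\le1$. We claim that, in each coordinate,
$$\log z-2\psi(u)\le A(y-y^2/4).\tag{5.3}$$
If $\ell\xi\ge A$, the right side exceeds $A/2$. The left side is at most $(\log\ell+\xi)-2(\xi-1)\le\log\ell+2\le A/2$.

For $\ell\xi\le A$, we compare $\log z$ with $A(y-y^2/4)$. Both vanish at $\xi=0$, and their derivatives in $\xi$ are
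$$\frac{\ell}{1+(\ell-1)u}\qquad\text{and}\qquad\ell(1-y)(1-y/2).$$
If $0\le\ell\xi\le A$, then $\xi\le1$, and
$$1+(\ell-1)u\ge1+\ell\xi/2\ge1+7\ell\xi/A\ge e^{2\ell\xi/A}=(1-y)^{-2}.$$
So the first derivative is at most the second. If $\xi<0$, then $1+(\ell-1)u\le e^{(\ell-1)\xi}\le(1-y)^{-2}$, and the first derivative is at least the second. This proves (5.3).

By hypothesis, $\log(v(Rz)/v(R))\le\sum_ih_i\log z_i$. Since $\ell/4\ge2h_i$, (5.3) shows that one coordinate contributes at most
$$A\Big[(h-\tilde h)y-\frac{hy^2}4\Big]\le\frac{A(h-\tilde h)^2}{\max(|h-\tilde h|,h)}\le\frac{3A(h-\tilde h)^2}{h+\tilde h}\le6A\Big(\sqrt h-\sqrt{\tilde h}\Big)^2$$
to $\Psi$, with the convention $0/0=0$. ∎

## 6. Entropy contraction and quantitative convergence bounds.

We now add up the stages. Below, $C$ is a universal constant; the proof allows $C=4\times10^8$.

**Theorem 6.** *Suppose that $Q$ is concave of order $r$, and let $\delta=1/(Cr^2)$. Then, for every law $q$ on $(0,\infty)^k$,*
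$$\mathrm{KL}(\nu_q\,\|\,\nu_\pi)\le(1-\delta)\,\mathrm{KL}(q\,\|\,p).\tag{6.1}$$
*Consequently, for every law $\nu$ on $\{\pi>0\}$,*
$$\mathrm{KL}(\nu P\,\|\,\nu_\pi)\le(1-\delta)\,\mathrm{KL}(\nu\,\|\,\nu_\pi),\tag{6.2}$$
*and the spectral gap of $P$ is at least $\delta$. If $s\mapsto Q(e^s)$ is also log-concave, the same statements hold with $\delta=1/(Cr\log(r+1))$.*

**Proof.** It suffices to prove (6.1) when $g=dq/dp$ is bounded above and away from zero. Indeed, if $\mathrm{KL}(q\,\|\,p)<\infty$, we may truncate $g$ to $[1/n,n]$, normalise, and let $n\to\infty$. We then use dominated convergence on the right and lower semicontinuity on the left.

Use the construction of Section 4, with $m$ chosen so that $2720r\le2^m<5440r$. Write $\mathcal F_j^X=\mathcal F_j\vee\sigma(X)$, and put
$$\Delta_*=\mathrm{Ent}(\mathcal F_m^X)-\mathrm{Ent}(\sigma(X)),\qquad\Delta_j=\mathrm{Ent}(\mathcal F_{j+1}^X)-\mathrm{Ent}(\mathcal F_j^X).$$
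These quantities are non-negative, and
$$\Delta_*+\sum_{j\ge m}\Delta_j\le\mathrm{KL}(q\,\|\,p)-\mathrm{KL}(\nu_q\,\|\,\nu_\pi).\tag{6.3}$$

*The later stages.* Fix $j\ge m$, and write $b=2^{-j}$. Conditionally on $\mathcal F_j$, the pair $(X,Z^{(j+1)})$ has the form considered in Section 5, with $\rho=\rho_1$, $N=2$ and $W_i=W_i^{(j+1)}$. By (4.1),
$$v(R)=\int Q\big(R^{(j)}R^b\tau^{b/2}\big)\,e^{-|\tau|}\,d\tau .$$
By (3.1) we may take $H=rb$. With $\gamma=1$,
$$V(\lambda,w)=\int\widehat Q\big(\lambda^b,\ R^{(j)}w^b\tau^{b/2}\big)\,e^{-|\tau|}\,d\tau ,$$
which is log-concave by (3.2). Apply Proposition 5(a) with $\ell=4$, and average over $\mathcal F_j$ under $\widetilde{\mathbf P}$. The chain rule for relative entropy gives
$$D_j-D_{j+1}\le16\Delta_j+136\ \widetilde{\mathbf E}\sum_i\frac{(h_i-\tilde h_i)^2}{1+h_i+\tilde h_i}.$$

If $\tilde h_i\le3H$, the $i$th summand is at most $8H\big(\sqrt{h_i}-\sqrt{\tilde h_i}\big)^2$. Otherwise it is at most $\tilde h_i$. In the notation of Lemma 3 at stage $j+1$, we have $h_i=2a_i$, $\tilde h_i=2\tilde a_i$ and $H=2\epsilon$. So (4.2) and (4.3) bound the expected sum by $(16H+4H)D_{j+1}$. Thus
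$$D_j\le16\Delta_j+\big(1+2720\,r\,2^{-j}\big)D_{j+1}.$$
The product of the bracketed factors over $j\ge m$ is at most $e^2$, and $D_j\to0$. Hence
$$D_m\le119\sum_{j\ge m}\Delta_j .\tag{6.4}$$

*The first stage.* By Lemma 2(b), the pair $(X,R^{(m)})$ also has the form considered in Section 5. Here $\rho=\rho_m$, $N=2^m$, $W_i=W_i^{(m)}$, $H=r$, and
$$v(R)=\int Q(R\tau^{1/N})\,e^{-|\tau|}\,d\tau .$$
Take $\ell=8r$ and $\gamma=N/(N-1)$, so that $1-1/\gamma=1/N\le1/(12\ell)$. Then
$$V(\lambda,w)=\int\widehat Q\big(\lambda,\ w^{1-1/N}\tau^{1/N}\big)\,e^{-|\tau|}\,d\tau$$
is log-concave by (3.2). Moreover, (4.2) gives
$$\widetilde{\mathbf E}\sum_i\frac{(h_i-\tilde h_i)^2}{1+h_i+\tilde h_i}\le2\,\widetilde{\mathbf E}\sum_i\Big(\sqrt{h_i}-\sqrt{\tilde h_i}\Big)^2\le2ND_m .$$
So Proposition 5(a) yields
$$\mathrm{Ent}(\mathcal F_m)\le16rN\Delta_*+544\,rND_m .\tag{6.5}$$

*Conclusion.* Since $\mathrm{KL}(q\,\|\,p)=\mathrm{Ent}(\mathcal F_m)+D_m$ and $N<5440r$, (6.4) and (6.5) give
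$$\mathrm{KL}(q\,\|\,p)\le Cr^2\Big(\Delta_*+\sum_{j\ge m}\Delta_j\Big).$$
Together with (6.3), this proves (6.1).

If $Q(e^s)$ is log-concave, then so is $v(e^s)$ in the first stage, by Prékopa's theorem in the variables $\log\tau_i$. Proposition 5(b) then replaces (6.5) by
$$\mathrm{Ent}(\mathcal F_m)\le5N\log(32r)\,(\Delta_*+6D_m),$$
which gives the second value of $\delta$.

Step (1) of the algorithm cannot increase relative entropy, so (6.2) follows from (6.1). Finally, let $\Gamma\varphi(x)=\mathbf E[\varphi(T)\mid X=x]$, so that $P=\Gamma\Gamma^*$. Apply (6.1) to $g=1+s\varphi$, with $\varphi$ bounded and of mean zero, and let $s\to0$. This gives $\|\Gamma\varphi\|_2^2\le(1-\delta)\|\varphi\|_2^2$. Hence the spectrum of $P$ on functions of mean zero lies in $[0,1-\delta]$. ∎

To start the chain from a point, we need a bound on the initial entropy which does not involve $k$.

**Lemma 7.** *Suppose that $f_0,\ldots,f_k$ are even and log-concave, and that $\pi(x)>0$. Let $q_x$ be the law of $T$ produced by step (1) from $x$. Then*
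$$\mathrm{KL}(q_x\,\|\,p)\le\log\frac{\pi(0)}{\pi(x)}+3d^2 .$$

**Proof.** On the support of $q_x$, we have $q_x(t)/p(t)=e^{U(x)}I/Q(t)$. Also $U(x)\le\log(\pi(0)/\pi(x))$, and $Q$ is non-decreasing. It therefore suffices to show that $\Xi=\log(I/Q(\eta))$ has mean at most $3d^2$.

Let $0<s\le1$. The density of $\mu$ is non-increasing along rays, and $U(sx')\le sU(x')$ for all $x'$. A change of scale therefore gives
$$1\ge s^d\int e^{(1-s)U}\,d\nu_\pi\qquad\text{and}\qquad Q(\eta)\ge s^dI\,\nu_\pi\big(s^{-1}L(\eta)\big).$$
Letting $s\to1$ in the first inequality shows that $\int U\,d\nu_\pi\le d$. Hence
$$\mathbf E\big[1-\nu_\pi(s^{-1}L(\eta))\big]=\int\big(1-e^{-U(sx')}\big)\,\nu_\pi(dx')\le sd .$$
Take $s=e^{-w}$ with $w\ge0$. By Markov's inequality, the probability that $\Xi>\log2+dw$ is at most $2de^{-w}$. Thus $\mathbf E\,\Xi\le\log2+d(1+\log2d)\le3d^2$. ∎

Proposition 1, Theorem 6, Lemma 7 and Pinsker's inequality now give our main result.

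**Theorem 8.** *Let $f_0,\ldots,f_k$ be even log-concave functions on $\mathbf R^d$ whose product $\pi$ has a finite positive integral. Suppose that each of $f_1,\ldots,f_k$ has rank at most $r$, and let $\delta=1/(Cr^2)$. Then the product slice sampler satisfies (6.2) and has spectral gap at least $\delta$. For every $x$ with $\pi(x)>0$ and every $n\ge1$,*
$$\|P^n(x,\cdot)-\nu_\pi\|^2\le\frac12\Big(\log\frac{\pi(0)}{\pi(x)}+3d^2\Big)(1-\delta)^n .$$
*If each $U_i$ is a seminorm raised to a power at least 1, we may instead take $\delta=1/(Cr\log(r+1))$.*

Note that the rank of $f_0$ is unrestricted. It could, for instance, be the indicator function of any symmetric convex body.

**Example 6.1.** On a finite connected graph, fix the value at one vertex to be zero, and let
$$\pi(x)=\prod_{\{a,b\}}\exp\{-V_{ab}(x_a-x_b)\}.$$
The product is over the edges, and each $V_{ab}:\mathbf R\to\mathbf R$ is even, convex and non-constant. This class includes the Gaussian free field and the anisotropic total variation prior. With one auxiliary variable per edge, $P$ is the Edwards–Sokal algorithm, and $r=1$. Its spectral gap is therefore at least $1/C$, for every graph and every choice of the potentials.

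## 7. Lower bounds.

Our first example shows that the factor $\log d$ in the convergence time is necessary, as is at least one power of $r$.

**Example 7.1.** Let $d=kr$, write $x=(x_1,\ldots,x_k)$ with $x_i\in\mathbf R^r$, and take $f_0=1$ and $f_i(x)=e^{-\|x_i\|}$. The blocks evolve independently. One iteration replaces $U_i$ by $\beta_i(U_i+\eta_i)$, where $\beta_i$ is an independent $\mathbf{Beta}(r,1)$ variable. Hence $U-d$ is an eigenfunction of $P$ with eigenvalue $\chi=r/(r+1)$, and the spectral gap is at most $1/(r+1)$.

Start the chain at the origin, so that $\mathbf E\,U(X_n)=d(1-\chi^n)$. The variance of $U_i$ after an iteration is
$$\mathbf E\beta_i^2\,(\mathrm{Var}\,U_i+1)+\mathrm{Var}\,\beta_i\,(\mathbf EU_i+1)^2 .$$
This increases with the current mean and variance, both of which equal $r$ in stationarity. By induction, $\mathrm{Var}\,U(X_n)\le d$. Chebyshev's inequality, applied to both laws, gives
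$$\|P^n(0,\cdot)-\nu_\pi\|\ge1-\frac{8}{d\chi^{2n}} .$$
The distance therefore exceeds $1/2$ whenever $n<\frac r2\log(d/16)$.

The second example shows that evenness cannot be replaced by the existence of a common mode, even for $f_0$ alone.

**Example 7.2.** Let $d\ge2$, and take
$$f_0(x)=\mathbf 1\{|x_j|\le x_1,\ 2\le j\le d\},\qquad f_1(x)=e^{-|x_1+x_2|/2},\qquad f_2(x)=e^{-|x_1-x_2|/2}.$$
All three factors are log-concave and maximal at the origin, and $f_1,f_2$ are even and of rank one. Under $\nu_\pi$, the coordinate $x_1$ is $\mathbf{Gamma}(d)$, and $x_2$ is conditionally uniform on $[-x_1,x_1]$. So $x_2$ has variance $d(d+1)/3$.

Now $T_1-T_2=x_2+\eta_1-\eta_2$. Using $\varphi(t)=t_1-t_2$ as a test function for $\Gamma$, we find that the spectral gap is at most $6/(d^2+d+6)$.

## 8. Discussion and conclusions.

For even log-concave factors of bounded rank, the product slice sampler has a uniform rate of convergence, of the kind that Roberts and Rosenthal (1999) found for one auxiliary variable in one dimension. The rate holds in relative entropy, for every dimension and every number of factors. For each fixed rank, Theorem 8 and Example 7.1 show that the worst-case convergence time from the mode has exact order $\log d$.

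The result has three limitations. First, our value of $C$ is far too large to serve as a practical run length. Second, we count iterations of the exact algorithm, and do not address the cost of sampling from a slice; see Power *et al.* (2024) for comparisons between exact and approximate slice samplers. Third, the factors must share a centre of symmetry. This excludes most likelihoods formed from separate observations, and Example 7.2 shows that some such restriction is needed.

The best dependence on the rank remains open. Within the class of Theorem 8, the worst-case inverse spectral gap lies between $r+1$ and $Cr^2$. For powers of seminorms it lies between $r+1$ and $Cr\log(r+1)$. We know of no example in this class for which it exceeds $r+1$.

## Appendix

We prove Lemma 2(b). The $\rho_j$ are Mittag-Leffler densities, whose log-concavity is known (Ferreira and Simon, 2024). The cases needed here follow from a short total positivity argument of the kind found in Karlin (1968).

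The assertion is clear for $\rho_1$. Suppose that it holds for $\rho_j$. Since $R_i^{(j+1)}$ has the law of $Z\sqrt{R_i^{(j)}}$, with $Z\sim\rho_1$ independent,
$$\rho_{j+1}(a)\propto\int_0^\infty\rho_j(s)\,s^{-1/2}e^{-a^2/(4s)}\,ds .$$
This is positive and decreases to zero. Its derivative is a negative multiple of
$$F(a)=\int_0^\infty k_a(s)\rho_j(s)\,ds,$$
where $k_a(s)\propto a\,s^{-3/2}e^{-a^2/(4s)}$ is the stable probability density of index $1/2$. These densities satisfy $k_a*k_b=k_{a+b}$, so
$$F(a+b)=\iint k_a(s)\,\rho_j(s+s')\,k_b(s')\,ds\,ds' .$$

The kernel $k_a(s)$ has non-negative $2\times2$ minors, because $k_{a'}(s)/k_a(s)$ increases in $s$ when $a'>a$. The kernel $\rho_j(s+s')$ has non-positive $2\times2$ minors, by log-concavity. By the Cauchy–Binet formula, $F(a+b)$ has non-positive $2\times2$ minors. In particular, $F(2a)F(2b)\le F(a+b)^2$.

Since $F$ is continuous, it is log-concave. Therefore $\rho_{j+1}(a)\propto\int_a^\infty F$ is log-concave, by Prékopa's theorem. ∎
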